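# A Direct Proof of the Convergence of Newton's Method for Constrained Best Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that Newton's method for best interpolation by nonnegative $L^2$ functions converges locally and superlinearly. We assume that the dual equation has a solution and that the constraint functions are linearly independent on the set where the interpolant is positive. One scalar function controls both the invertibility of the Newton matrices and the error after a step, and dominated convergence is the only theorem needed. This proves H.-D. Qi's convergence theorem in every case where its conclusion holds. An example shows that the independence assumption of that theorem must be read locally, as it is in the original proof. For piecewise linear data the same estimate gives quadratic convergence.

**AMS subject classifications.** 49M15, 41A29, 65D07, 90C25

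## 1 Introduction

Given points $(t_i,y_i)$ with $t_1<\dots<t_{n+2}$, convex best interpolation asks for the solution of

$$\min\{\|f''\|_2 \mid f\in W^{2,2}[t_1,t_{n+2}],\ f\text{ convex},\ f(t_i)=y_i\text{ for all }i\}. \tag{1}$$

In the unknown $x=f''$, this is a case of the following problem on a compact interval $I$, with data $x^0,a_1,\dots,a_n\in L^2(I)$ and $b\in\mathbb R^n$:

$$\min\{\|x-x^0\|_2 \mid x\ge0,\ \langle a_j,x\rangle=b_j,\ j=1,\dots,n\}. \tag{2}$$

For (1) we have $x^0=0$, the $a_j$ are suitably normalized B-splines of order two, and the $b_j$ are the second divided differences of the data. Write $a=(a_1,\dots,a_n)^T$. If $\lambda$ solves

$$F(\lambda):=\int_I (x^0+\lambda^Ta)_+\,a\,dt=b, \tag{3}$$

then $(x^0+\lambda^Ta)_+$ solves (2); see [10, 11].

Irvine, Marin and Smith [8] proposed Newton's method for the equation arising from (1), and Andersson and Elfving [1] analyzed it when $F$ is smooth near the solution. Dontchev, Qi and Qi removed this restriction, obtaining superlinear [4] and then quadratic [5] convergence. H.-D. Qi [11, Theorem 4.12] treated the general equation (3), with an arbitrary matrix from Clarke's generalized Jacobian at each step. That theorem is our subject. Its proof splits $F$ into two parts to establish regularity, uses an argument of Ralph to show that integration preserves semismoothness, and concludes with the theory of Kummer [9] and Qi and Sun [13].

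Other work shortens the semismoothness step. Qi, Shapiro and Ling [12] treat general integral functions. Closest to our argument are Hintermüller, Ito and Kunisch [6] and Ulbrich [15]; see also Schiela [14]. We borrow from them the observation that linearizing $\tau_+$ produces an error only when the perturbation reaches the kink. Deriving rates from the size of the set where a function is small but nonzero also comes from this literature [7, 15]. Wachsmuth [16] has recently applied such methods to a dual equation resembling (3), in which an added identity operator makes invertibility automatic.

The shortest proof we can assemble from these sources has four parts:

1. the remainder estimate of [6];
2. a description of the generalized Jacobian of an integral, as in [2, Section 2.7];
3. nonsingularity of its elements at the solution, extended to a neighborhood by upper semicontinuity;
4. an abstract convergence theorem.

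Our simplification is that the small set which carries the remainder also bounds the loss of positive definiteness. Parts 1 and 3 thus follow from a single comparison of signs. The two resulting inequalities survive limits and convex combinations, so part 2 is unnecessary. Part 4 becomes a division, which gives an explicit error bound and an explicit ball of convergence.

One point about the statement needs care. Read literally, the assumptions of [11, Theorem 4.12] do not ensure that the iteration is defined (Example 3.6). The proof in [11] uses a local form of linear independence, under which we obtain the full theorem (Corollary 3.4). Under the literal assumptions, our hypothesis is necessary as well as sufficient for the conclusion (Proposition 3.5), so no valid case is lost.

Section 2 specifies the method. Section 3.1 proves convergence, and the rest of Section 3 deals with the assumptions of [11], rates and inequality constraints.

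## 2 The Nonsmooth Equation and Its Newton Matrices

Throughout, $|\cdot|$ is the Euclidean norm, integrals are over $I$ unless indicated, and

$$u_\lambda:=x^0+\lambda^Ta .$$

The map $F$ is Lipschitz with constant $\int|a|^2$. Its generalized Jacobian $\partial F(\lambda)$ is the convex hull of all limits of derivatives $F'(\mu)$ as $\mu\to\lambda$ through points of differentiability [2].

A *weight at $\lambda$* is a measurable function $\theta:I\to[0,1]$ that equals $1$ where $u_\lambda>0$ and $0$ where $u_\lambda<0$. Thus

$$\theta u_\lambda=(u_\lambda)_+ . \tag{4}$$

Put $V_\theta:=\int\theta\,aa^T$. A *Newton matrix at $\lambda$* is either an element of $\partial F(\lambda)$ or a matrix $V_\theta$ with $\theta$ a weight at $\lambda$. The method is

$$V_k(\lambda^{k+1}-\lambda^k)=b-F(\lambda^k),\qquad V_k\text{ any Newton matrix at }\lambda^k. \tag{5}$$

This includes the method (29) of [11]. It also includes the explicit matrices of [8, 11], whose weights are the indicators of $\{u_\lambda>0\}$ and $\{u_\lambda\ge0\}$. We never need to decide whether these matrices belong to $\partial F(\lambda)$.

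**Lemma 2.1** *If $F$ is differentiable at $\mu$, then $F'(\mu)=V_\theta$ for a weight $\theta$ at $\mu$.*

**Proof.** Take the weight with $\theta=1/2$ on $\{u_\mu=0\}$, and let $h\in\mathbb R^n$. As $s\downarrow0$, the quotient $[(u_{\mu+sh})_+-(u_{\mu-sh})_+]/(2s)$ is bounded in absolute value by $|h^Ta|$ and tends pointwise to $\theta\,h^Ta$. Multiplying by $a$ and integrating gives $F'(\mu)h=V_\theta h$ by dominated convergence. $\square$

## 3 Newton's Method and Convergence Analysis

### 3.1 Superlinear Convergence

Fix $\lambda^*\in\mathbb R^n$ and write $u_*=u_{\lambda^*}$. Let $\chi$ be the indicator of $P:=\{u_*>0\}$, and let $\gamma\ge0$ be the smallest eigenvalue of

$$G:=\int_P aa^T .$$

Then $\gamma>0$ exactly when $a_1,\dots,a_n$ are linearly independent in $L^2(P)$. For $r\ge0$ define

$$N_r:=\{t\in I\mid 0<|u_*(t)|\le r|a(t)|\},\qquad \omega(r):=\int_{N_r}|a|^2 .$$

The function $\omega$ is nondecreasing, and it is right-continuous by dominated convergence. Since $N_0$ is empty, $\omega(r)\to0$ as $r\downarrow0$.

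**Lemma 3.1** *If $|\lambda-\lambda^*|\le r$, every Newton matrix $V$ at $\lambda$ satisfies*

$$h^TVh\ge(\gamma-\omega(r))\,|h|^2\quad\text{for all }h\in\mathbb R^n, \tag{6}$$

$$|F(\lambda^*)-F(\lambda)+V(\lambda-\lambda^*)|\le r\,\omega(r). \tag{7}$$

**Proof.** First let $V=V_\theta$. Since $|u_\lambda-u_*|\le r|a|$, the functions $u_\lambda$ and $u_*$ have the same sign wherever $|u_*|>r|a|$, and there $\theta=\chi$. Where $u_*=0$ we have $\theta\ge0=\chi$. All other points lie in $N_r$, so

$$\theta\ge\chi-1_{N_r},\qquad |(\chi-\theta)u_*|\le r|a|\,1_{N_r}.$$

Multiplying the first inequality by $(h^Ta)^2$ and integrating gives (6). The second gives (7), because by (4)

$$F(\lambda^*)-F(\lambda)+V_\theta(\lambda-\lambda^*)=\int\big[\chi u_*-\theta u_\lambda+\theta(u_\lambda-u_*)\big]a=\int(\chi-\theta)u_*\,a .$$

Now let $s>r$. By Lemma 2.1 and the case just proved, (6) and (7), with $s$ in place of $r$, hold for the pair $(\mu,F'(\mu))$ at every point of differentiability $\mu$ near $\lambda$. Both conditions are closed in $(\lambda,V)$ and convex in $V$. Hence they hold at $\lambda$ for every $V\in\partial F(\lambda)$. Let $s\downarrow r$. $\square$

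The identity in this proof is essentially formula (32) of [11], with the origin moved to $\lambda^*$.

**Theorem 3.2** *Suppose that $F(\lambda^*)=b$ and $\gamma>0$. Then $\lambda^*$ is the only solution of (3). If $\omega(|\lambda^0-\lambda^*|)<\gamma/2$, then for every choice of Newton matrices the iteration (5) is well defined and converges superlinearly to $\lambda^*$. The errors $r_k:=|\lambda^k-\lambda^*|$ satisfy*

$$r_{k+1}\le\frac{\omega(r_k)}{\gamma-\omega(r_k)}\;r_k . \tag{8}$$

**Proof.** If $\omega(r_k)<\gamma$, then (6) gives $|V_kh|\ge(\gamma-\omega(r_k))|h|$ for all $h$. So $V_k$ is invertible, and (5) reads

$$V_k(\lambda^{k+1}-\lambda^*)=F(\lambda^*)-F(\lambda^k)+V_k(\lambda^k-\lambda^*).$$

Now (7) yields (8). The factor in (8) is less than $1$ for $k=0$ and does not increase as $r_k$ decreases. By induction every step is defined and $r_k\to0$. The factor therefore tends to zero, which is superlinear convergence.

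For uniqueness, suppose that $F(\lambda)=b$. Then

$$0=(\lambda-\lambda^*)^T\big(F(\lambda)-F(\lambda^*)\big)=\int(u_\lambda-u_*)\big((u_\lambda)_+-(u_*)_+\big). \tag{9}$$

The integrand is nonnegative, and it is positive at each point of $P$ where $u_\lambda\ne u_*$. Hence $(\lambda-\lambda^*)^Ta=0$ a.e. on $P$, and $\gamma>0$ forces $\lambda=\lambda^*$. $\square$

Only the integrability of $|a|^2$ and $|x^0||a|$ has been used. For continuous $a$, the result therefore also holds with $x^0\in L^p(I)$, $p\ge1$.

### 3.2 Regularity

Theorem 4.12 of [11] presupposes a solution $\lambda^*$ and makes three assumptions, numbered 4.1, 4.3 and 4.6 there.

- **(A1)** The $a_j$ are continuous and the sets $\{a_j\neq0\}$ cover $I$. Any subfamily for which these sets meet pairwise is linearly independent on their union.
- **(A2)** There is $v\in\mathbb R^n$ with $v^Ta<0$ on $I$. (The formulation in [11], with a sequence of such vectors tending to zero, is equivalent by scaling.)
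- **(A3)** $b_j\ne0$ for all $j$.

The proof of [11, Lemma 4.2] applies the independence in (A1) on subsets of the supports, rather than on their union. It thus relies on local linear independence, which we state as follows.

**Assumption 3.3** *If $h^Ta=0$ a.e. on a measurable set $\Omega\subseteq I$, then $h_ja_j=0$ a.e. on $\Omega$ for every $j$. When $x^0$ and $a$ are continuous, this is required only for intervals $\Omega$.*

Both families named in [11] satisfy it. For monomials, a nonzero polynomial has only finitely many zeros. The B-splines are checked in Section 3.3.

**Corollary 3.4** (Theorem 4.12 of [11]) *Suppose that Assumption 3.3 and (A3) hold and that $\lambda^*$ solves (3). Then $\gamma>0$. Hence the solution is unique, and (5) converges to it superlinearly from every sufficiently close starting point.*

**Proof.** If $h^TGh=0$, then $h^Ta=0$ a.e. on $P$, and so $h_ja_j=0$ a.e. on $P$ for every $j$. (In the continuous case, $P$ is a countable union of intervals.) Consequently $h_jb_j=\int_Pu_*h_ja_j=0$, and $h=0$ by (A3). Apply Theorem 3.2. $\square$

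Neither (A2) nor the continuity and covering conditions of (A1) are needed. When (A2) and continuity do hold, the hypothesis $\gamma>0$ cannot be weakened.

**Proposition 3.5** *Suppose that $a$ is continuous, (A2) holds and $\gamma=0$. Then there are points arbitrarily close to $\lambda^*$ at which every Newton matrix is singular.*

**Proof.** Choose $h\ne0$ with $h^Ta=0$ a.e. on $P$. The cone $K=\{v\mid v^Ta<0\text{ on }I\}$ is nonempty and open. For $\lambda\in\lambda^*+K$ we have $u_\lambda<u_*\le0$ outside $P$. Every weight at $\lambda$ therefore vanishes outside $P$, so $h^TV_\theta=0$. Since $\lambda^*+K$ is open, Lemma 2.1 gives $h^TV=0$ for all $V\in\partial F(\lambda)$ as well. Finally, $\lambda^*$ lies in the closure of $\lambda^*+K$. $\square$

Thus, under (A1)–(A3) exactly as printed, Newton's method is well defined near a solution if and only if $\gamma>0$, and in that case Theorem 3.2 applies. The other case does occur, even when the solution is unique.

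**Example 3.6** On $I=[-2,2]$ take

$$x^0=(1-|t|)_+,\qquad g=(t-1)_+-(-t-1)_+,\qquad a_1=1,\qquad a_2=1+g,\qquad b=(1,1)^T.$$

Then (A1)–(A3) hold and $\lambda^*=0$ solves (3). On $P=(-1,1)$ we have $a_1=a_2$, so $\gamma=0$ and Proposition 3.5 applies.

To see that the solution is unique, note that (9) forces any solution $\lambda$ to satisfy $u_\lambda=u_*$ a.e. on $P$. This means $\lambda_1+\lambda_2=0$, so $u_\lambda=x^0+\lambda_2g$ and $F_1(\lambda)=1+|\lambda_2|/2$. Hence $\lambda=0$.

### 3.3 Rate of Convergence

By (8), any bound on $\omega$ gives a rate.

**Corollary 3.7** *In Theorem 3.2, suppose also that $x^0$ and the $a_j$ are piecewise polynomials with finitely many pieces, of degree at most $m$, where $m\ge1$. Then $r_{k+1}=O(r_k^{1+1/m})$.*

**Proof.** With $M=\sup|a|$ we have $N_r\subseteq\{0<|u_*|\le Mr\}$. For small $r$, this set misses every piece on which $u_*$ is constant. On any other piece, write $u_*=c\prod_{i=1}^{\ell}(t-z_i)$ with $c\ne0$, $z_i\in\mathbb C$ and $1\le\ell\le m$. Each point of $N_r$ in that piece lies within $(Mr/|c|)^{1/\ell}$ of some $z_i$. Hence $\omega(r)=O(r^{1/m})$ as $r\downarrow0$. $\square$

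**Illustration to problem (1).** Here $a_j$ is continuous and piecewise linear, positive at $t_{j+1}$ and zero at the other knots. Suppose that $h^Ta=0$ a.e. on $\Omega$ and that $a_j$ does not vanish a.e. on $\Omega$. Then $\Omega$ meets one of the two knot intervals adjacent to $t_{j+1}$ in a set of positive measure. The function $h^Ta$ is affine on that interval, so it vanishes throughout it. Evaluating at $t_{j+1}$ gives $h_j=0$. This verifies Assumption 3.3.

If all second divided differences are positive, equation (3) is known to have a solution [10], [11, Section 2]. Corollaries 3.4 and 3.7, with $m=1$, then give local quadratic convergence. This recovers the local convergence theorems of [4] and [5] for problem (1).

### 3.4 Application to Inequality Constraints

For the constraints $\langle a_j,x\rangle\ge b_j$, equation (3) is replaced by

$$\lambda\ge0,\qquad w=F(\lambda)-b\ge0,\qquad \lambda^Tw=0.$$

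Following [11], let $\phi(p,q)=p+q-\sqrt{p^2+q^2}$ be the Fischer–Burmeister function. With $z=(\lambda,w)$, the system becomes

$$W(z):=\big(F(\lambda)-w-b,\ \phi(\lambda_1,w_1),\dots,\phi(\lambda_n,w_n)\big)=0 .$$

Lemma 3.1 did not assume $F(\lambda^*)=b$, so it applies here too and yields the counterpart of [11, Theorem 4.16]. The treatment of $\phi$ below is standard [3].

**Theorem 3.8** *Suppose that $W(z^*)=0$, where $z^*=(\lambda^*,w^*)$, and that $\gamma>0$ at $\lambda^*$. The latter holds under Assumption 3.3 if all $b_j>0$. Then the iteration*

$$z^{k+1}=z^k-M_k^{-1}W(z^k),\qquad M_k\in\partial W(z^k),$$

*is well defined and converges superlinearly to $z^*$ from every sufficiently close starting point.*

**Proof.** If all $b_j>0$, then $F_j(\lambda^*)=b_j+w_j^*>0$. Under Assumption 3.3, Corollary 3.4 with $b+w^*$ in place of $b$ then gives $\gamma>0$.

By the definition of the generalized Jacobian, each $M\in\partial W(z)$ has the form

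$$M=\begin{pmatrix}V&-\mathrm{Id}\\ D&E\end{pmatrix},$$

where $V\in\partial F(\lambda)$ and $D,E$ are diagonal with $(D_j,E_j)\in\partial\phi(\lambda_j,w_j)$. In particular, $(1-D_j)^2+(1-E_j)^2\le1$. For $z$ near $z^*$ we also have $\|V\|\le\int|a|^2$ and, by (6), $h^TVh\ge\gamma|h|^2/2$ for all $h$.

The block matrices obeying these three bounds form a compact set, and each is nonsingular. Indeed, $M(h,y)=0$ means that $y=Vh$ and $D_jh_j+E_jy_j=0$ for all $j$. Since $D_j,E_j$ are nonnegative and not both zero, $h_jy_j\le0$. Hence $h^TVh\le0$, and $h=y=0$. The inverses are therefore uniformly bounded near $z^*$.

Next, uniformly in $M\in\partial W(z)$,

$$W(z^*)-W(z)+M(z-z^*)=o(|z-z^*|).$$

For the first $n$ rows this is (7). For the row containing $\phi(\lambda_j,w_j)$, it follows from smoothness if $(\lambda_j^*,w_j^*)\neq0$. Otherwise that row vanishes by Euler's identity, since $\phi$ is positively homogeneous and smooth away from the origin. Multiplying by $M^{-1}$ shows that a Newton step from $z$ has error $o(|z-z^*|)$, which proves the claim. $\square$

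## 4 Open Problems

Our argument uses the fact that projection onto the nonnegative cone acts pointwise. It does not settle the questions in [11, Section 5] about polyhedral sets and interpolation in a strip. It also gives no rate when $\gamma=0$. Proposition 3.5 shows that the iteration must then be modified, at least for continuous $a$ satisfying (A2). One may ask which rates the regularized method [11, Algorithm 4.17] attains in that case.
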